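# A Sharp Depth Threshold for the Complexity and Learnability of Weakly Noisy Random Quantum States

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise is expected to cut short the linear growth of quantum state complexity and to hide the circuit that prepared a state. We show that both happen at the same sharply defined depth. Consider $n$-qubit brickwork circuits of Haar-random two-qubit gates in any fixed dimension, with depolarizing noise of strength $1/\mathrm{poly}(n)\le p\le 1/\mathrm{polylog}(n)$ on every qubit after every layer. Let $R_*=1/(p\log_2(1/p))$.

At depth $R\le(1-\varepsilon)R_*$, preparing the noisy state to a sufficiently small inverse-polynomial error takes $\Theta(nR)$ gates, with probability at least $0.99$. If $p$ is known and each gate is secretly selected from a constant number of public Haar-random candidates, polynomially many copies of the noisy state determine the depth and every gate, with high probability. This holds even when the probability of a fault-free run is $\exp(-\Theta(n/\log(1/p)))$. The learner uses collective measurements and is not claimed to be computationally efficient. At depth $R\ge(1+\varepsilon)R_*$, the state is superpolynomially close to maximally mixed on average. Its complexity collapses, and learning takes superpolynomially many copies.

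## 1 Introduction

The complexity of a quantum state is the number of elementary gates needed to prepare it. It is used to classify phases of matter and to describe the interior of black holes. Brown and Susskind (2018) conjectured that under generic dynamics it grows linearly for an exponentially long time. For noiseless random circuits, versions of this conjecture have been proved by counting dimensions (Haferkamp et al., 2022) and through unitary designs (Brandão et al., 2021; Chen et al., 2024).

A physical device, however, is noisy. Depolarizing noise of strength $p$ drives every circuit close to the maximally mixed state within $O(p^{-1}\log n)$ layers (Aharonov et al., 1996), so the growth must end. Long before that, at depth about $1/(pn)$, a typical run already contains a fault. From then on, the cost of standard error mitigation grows exponentially in the expected number of faults (Temme et al., 2017).

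Wu et al. (2025) proposed to study weakly noisy states with learning algorithms. They asked whether the complexity of such states grows linearly with depth, and how many copies are needed to predict it. Their learning guarantee concerns $p=O(1/n)$ and logarithmic depth, and their evidence on growth is numerical. We take up both questions at all depths: *for how long does a noisy state keep the complexity of its circuit, and for how long can that circuit be learned from it?*

The two questions have the same answer,
$$R_*=\frac1{p\log_2(1/p)} .$$
To leading order, this is the depth at which the entropy of the faults reaches one bit per qubit. It exceeds the depth of the first fault by a factor $n/\log_2(1/p)$. For $p=1/n$ it equals $n/\log_2 n$.

We prove the following for Haar-random brickwork circuits with depolarizing noise and $1/\mathrm{poly}(n)\le p\le1/\mathrm{polylog}(n)$.

- Below $R_*$, the circuit acts as its own error-correcting code. An operator inserted on any one wire is hidden from the environment (Theorem 1).
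- Below $R_*$, if each gate comes from its own public list of $M$ random candidates and $p$ is known, then $n^{O(\log M)}$ copies identify the circuit, given unlimited computation (Theorem 2).
- Above $R_*$, the state is nearly maximally mixed (Theorem 3).
- At inverse-polynomial error, the complexity is $\Theta(nR)$ below $R_*$ and at most $n$ above it (Theorem 4).

Theorem 2 yields an exact description of the *ideal* state, although the learner may never see a fault-free copy and does not know which code protects the state. For this ensemble, there is therefore no exponential sampling barrier to removing the noise before depth $R_*$.

## 2 Theoretical Background

The $n=\ell^D$ qubits occupy the torus $\mathbb Z_\ell^D$, with $\ell$ even. Its edges split by direction and parity into $2D$ perfect matchings. A brickwork circuit $U$ uses these matchings cyclically, one per layer. It is *random* if its gates are independent and Haar distributed on $\mathrm U(4)$.

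A *location* $(x,t)$, with $1\le t\le R$, is the wire of qubit $x$ after layer $t$. Distances between locations are $\ell^\infty$ distances in space and time. Logarithms are in base two.

**Definition 1 (Weakly noisy state).** A *fault pattern* $E$ places a Pauli operator at every location. Under the distribution $\pi$, these operators are independent, equal to $I$ with probability $1-p$ and to each of $X,Y,Z$ with probability $p/3$. A non-identity entry is a *fault*. Let $|\psi_E\rangle$ be the output of $U$ on $|0^n\rangle$ with $E$ inserted. The noisy state and its purification are
$$\rho_U=\sum_E\pi(E)|\psi_E\rangle\langle\psi_E|,\qquad |\Psi\rangle=\sum_E\sqrt{\pi(E)}\,|\psi_E\rangle_{\rm sys}|E\rangle_{\rm env}.$$
We write $|\psi_{E,u,P}\rangle$ and $|\Psi_{u,P}\rangle$ when an additional Pauli $P$ acts at location $u$, just before the noise.

**Definition 2 (Complexity).** $\mathcal C_\delta(\rho)$ is the least number of two-qubit gates that prepare a state $\sigma$ with $\|\sigma-\rho\|_1\le\delta$ from the all-zero state. Gates may act on any pair of qubits, and any number of ancillas may be used and discarded.

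**Standing assumptions.** Fix $D\ge1$, $a>0$ and $\varepsilon\in(0,1/2]$. Appendix B specifies constants $C_0$ and $\kappa>0$ depending on $D$ and $\varepsilon$. Throughout, $n$ is large and
$$n^{-a}\le p\le(\log n)^{-C_0},\qquad h:=\lfloor\min(n,1/p)^\kappa\rfloor\ge\log^3n. \tag{1}$$
Positive constants $c,C$ may depend on $D,a,\varepsilon$ and may change between occurrences.

## 3 Problem Statement

Exact recovery of a circuit requires a finite set of possibilities. We use public random candidates, in the spirit of Arunachalam et al. (2026), with a separate list at each gate position.

**Task 1 (Circuit identification).** Every gate position has a public list of $M\ge2$ independent Haar-random gates. A *key* $k$ consists of a depth $R$ and a choice from each list in the first $R$ layers. Given the lists, $p$, and copies of the noisy state $\rho_k$, output $k$.

For every fixed key, the circuit is exactly a random circuit. There are $M^{nR/2}$ keys of depth $R$. The learner's own operations are noiseless.

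Finding some state close to $\rho_k$ is possible by general methods. The difficulty is to show that none of the exponentially many other keys produces nearly the same noisy state.

## 4 Quantum Learning Algorithm

### 4.1 Intrinsic protection of a noisy random circuit

Call $U$ *protected* if, for every location $u$ and all $P,P'\in\{I,X,Y,Z\}$,
$$\Big\|\mathrm{Tr}_{\rm sys}|\Psi_{u,P}\rangle\langle\Psi_{u,P'}|-\langle\Psi_{u,P'}|\Psi_{u,P}\rangle\,\mathrm{Tr}_{\rm sys}|\Psi\rangle\langle\Psi|\Big\|_1\le p^{1/3}. \tag{2}$$
This is an approximate form of the error-correction conditions of Knill and Laflamme (1997). It covers all the noise, both before and after $u$.

**Theorem 1 (Protection).** Under (1), a random circuit of depth $R\le(1-\varepsilon)R_*$ is protected with probability $1-o(1)$.

The proof is in Appendix C.

### 4.2 From protection to separation

Let $\Gamma^E$ be the real part of the Gram matrix of the vectors
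$$(I-|\psi_E\rangle\langle\psi_E|)\,|\psi_{E,u,P}\rangle,\qquad P\in\{X,Y,Z\},$$
and let $\Gamma=\sum_E\pi(E)\Gamma^E$. A set $S$ of locations is *$\theta$-nondegenerate* if the principal submatrix $\Gamma_S$ has at least $\theta|S|$ eigenvalues of size at least $(\log n)^{-50D-1}$. In the next two lemmas, $U$ is random and $R\le(1-\varepsilon)R_*$.

**Lemma 1 (Small-ball bound).** Fix a constant $\theta>0$, a nonempty set $S$, and $\delta\le1$. Condition on all gates that have no output in $S$. For every state $\sigma$,
$$\Pr\big[U\text{ is protected},\ S\text{ is }\theta\text{-nondegenerate},\ \|\rho_U-\sigma\|_1\le\delta\big]\le n^{C|S|}\delta^{\theta|S|/2}.$$

Partition the first $\lfloor(1-\varepsilon)R_*\rfloor$ layers into a grid of *cells* with sides between $K$ and $2K$. Use $3^{D+1}$ colors so that cells of equal color are at distance at least $K$. A set of locations is *spread* if it lies in cells of one color and no two of its locations in the same cell are joined by a forward path of wires.

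**Lemma 2 (Nondegeneracy).** There are $K=\Theta(\log n)$ and a constant $\theta_0>0$ such that:

(a) With probability $1-o(1)$, every spread set is $\frac1{16}$-nondegenerate.

(b) With probability at least $0.999$, the set of all locations is $\theta_0$-nondegenerate.

Both lemmas are proved in Appendix D. Call a key *good* if its circuit is protected and satisfies the conclusion of Lemma 2(a).

### 4.3 The algorithm

We use quantum hypothesis selection (Bădescu and O'Donnell, 2021). Given $J$ known $n$-qubit states and copies of one of them, it returns a listed state within trace norm $\delta$ of the input, with probability at least $1-1/n$. It uses $\mathrm{poly}(n,\log J,1/\delta)$ copies.

> **Algorithm 1.**
> 1. From the public lists, form the set of good keys of depth at most $(1-\varepsilon)R_*$.
> 2. Run hypothesis selection on their noisy states with $\delta=M^{-C\log n}$, for a large constant $C$.
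> 3. Return the selected key.

## 5 Theoretical Performance Guarantee

### 5.1 Sample complexity

**Theorem 2 (Learning below the threshold).** Assume (1), and fix any key of depth $R\le(1-\varepsilon)R_*$ in Task 1. With probability $1-o(1)$ over the lists and the measurements, Algorithm 1 returns this key. It uses $n^{O(\log M)}$ copies, which is polynomial for constant $M$.

The proof is in Appendix E. The depth cannot be improved.

**Theorem 3 (Collapse above the threshold).** Under (1), a random circuit of depth $R\ge(1+\varepsilon)R_*$ satisfies
$$\mathbb E\,\|\rho_U-I/2^n\|_1\le e^{-ch}.$$
Consequently, a learner with $\nu$ copies identifies a uniformly random key of this depth with probability at most $M^{-nR/2}+\nu e^{-ch}$.

The proof is in Appendix F. By (1), the resulting lower bound on copies is superpolynomial. It is $\exp(n^{\Omega(1)})$ when $p=n^{-\Omega(1)}$.

The trace distance itself has a cutoff at $R_*$. If $R\le(1-\varepsilon)R_*$, there are at most $j=(1-\varepsilon/2)pnR_*$ faults with probability $1-o(1)$. There are at most $(3enR_*/j)^j\le2^{(1-\varepsilon/3)n}$ such patterns. Hence $\frac12\|\rho_U-I/2^n\|_1=1-o(1)$.

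### 5.2 Growth and collapse of complexity

**Theorem 4.** Under (1), there is $\delta=n^{-C}$ such that a random circuit satisfies the following.

(a) If $R\le(1-\varepsilon)R_*$, then $cnR\le\mathcal C_\delta(\rho_U)\le CnR$ with probability at least $0.99$.

(b) If $R\ge(1+\varepsilon)R_*$, then $\mathcal C_\delta(\rho_U)\le n$ with probability $1-o(1)$.

The proof is in Appendix E. Since Algorithm 1 recovers $R$, it also predicts this complexity within a constant factor below the threshold, with probability at least $0.99-o(1)$.

## 6 Conclusion

For weakly depolarized random brickwork circuits, the entropy of the faults determines both the lifetime of complexity growth and the limit of learning. Several questions remain open. Our complexity lower bound needs inverse-polynomial error, and our learner needs candidate lists and has no useful running-time bound. We also do not treat constant noise strength or non-unital noise.

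## A Comparison with related works

**Learning.** The sample lower bound of Wu et al. (2025) has the form $(1-p)^{-\Theta(R)}/n$. It becomes nontrivial at depth of order $p^{-1}\log n$, whereas Theorems 2 and 3 locate the transition at $R_*$.

Landau and Liu (2024) learn shallow noiseless states efficiently. Arunachalam et al. (2026) recover noiseless random circuits of logarithmic depth in polynomial time. Hu et al. (2026) and Li et al. (2026) learn descriptions of certain mixed states. Theorem 2 gives up computational efficiency and recovers the circuit behind a state with nearly extensive entropy.

**Complexity.** Haferkamp et al. (2022) bound exact complexity by the rank of the map from gates to states. Lemma 1 is a quantitative version of that idea for noisy states. The noiseless bounds of Chen et al. (2024) tolerate constant error but lose factors polynomial in $n$. Haah and Stanford (2025) and Fan et al. (2025) study growth and collapse for subsystems of noiseless circuits.

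**Noise and codes.** Deshpande et al. (2022) bound the convergence of measured output distributions. Quek et al. (2024) construct circuits on which error mitigation fails rapidly. Brown and Fawzi (2013) and Gullans et al. (2021) study random circuits as noiseless encoders. In Theorem 1 the encoder is noisy throughout.

**Techniques.** We use several established ideas:

- the Pauli Markov chain (Harrow and Low, 2009);
- its biased-walk representation (Dalzell et al., 2022), with a coupling of the kind introduced by Diaconis and Fill (1990);
- the domain-wall picture of noise (Li, Sang and Hsieh, 2023);
- weighted Hilbert–Schmidt norms from decoupling (Dupuis et al., 2014).

Lemma 5 is a robust analogue of the orbit-dimension bound of Lyons and Walck (2005).

## B Related Definitions

### B.1 Scales and tiles

Put $\eta=\varepsilon/20$ and $m=h^{2(D+1)}$. Choose $\kappa$ so small that $m^{2D+3}\le\min(n,1/p)^\eta$. Then choose $C_0>6(50D+1)$ so large that $h\ge\log^3n$.

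We partition spacetime into a grid of *tiles* $q$. Their spatial sides lie in $[m^2,2m^2]$ and their heights lie in $[\tau,2\tau]$, where $\tau=\lceil h/(pm^{2D})\rceil$. Then
$$m^2\le\tau\le R_*/m,\qquad h\le p|q|\le Ch .$$
Let $q^+$ be the set of locations within distance $m$ of $q$. Each location belongs to $O(1)$ of the sets $q^+$.

A *boundary edge* of a set $\Omega$ of locations is a nearest-neighbor pair in $\mathbb Z_\ell^D\times\{1,\dots,R\}$ with exactly one member in $\Omega$.

**Lemma 3.** If $q^+$ contains at least $m$ points of $\Omega$ and at least $m$ points outside $\Omega$, then it contains at least $h^2$ boundary edges.

*Proof.* Suppose there are $b<h^2$ such edges. Along each axis, at most $b$ coordinate hyperplanes of $q^+$ contain one. Every other hyperplane lies entirely inside or entirely outside $\Omega$. Such hyperplanes exist for every axis, and those of different axes intersect, so all lie on the same side. The other side has at most $b^{D+1}<m$ points, a contradiction. ∎

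### B.2 Pauli histories

Split each location into two half-wires, before and after the noise. A *history* $\gamma$ assigns a Pauli to every half-wire and input wire, subject to two rules. The final half-wires carry $I$. Each gate has either $II$ on both sides or a non-identity pair on both sides, and in the latter case it is *active*.

A *source* is a location whose two Paulis differ. A location is *occupied* if one of its Paulis is not $I$. Non-identity wires form *components*, connected through gates and locations. Every component contains a source, for instance its latest location.

Expand an overlap $\langle\psi_{E'}|\psi_E\rangle$, possibly with insertions, in the Pauli basis from the output backwards. This gives a sum over histories whose changes at the locations are prescribed by $E$, $E'$ and the insertions. The amplitude of a history is a product of local factors.

By Schur orthogonality for the adjoint representation of $\mathrm U(4)$, distinct histories have orthogonal amplitudes over the random gates. The mean square amplitude is
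$$w(\gamma)=15^{-\#\text{active gates}}\cdot\mathbf 1[\text{every input wire carries }I\text{ or }Z].$$
These are the weights of the backward *Pauli chain*, in which each gate replaces a non-identity pair by a uniformly random non-identity pair. The weight is multiplicative over components.

### B.3 Envelopes

We use the following *biased rule* for a set of qubits. A gate with exactly one qubit in the set is a *wall gate*. It puts both qubits in the set with probability $4/5$, and removes both otherwise. Other gates change nothing. By log-convexity and a check of the endpoints,
$$\tfrac45\,2^{-g}+\tfrac15\,2^{g}\le e^{-g/10}\qquad(0\le g\le\tfrac32). \tag{3}$$

Given a set $F$ of locations, run this rule backwards from the empty set, adding $x$ at time $t$ whenever $(x,t)\in F$. Let $B_t$ be the set after the additions at time $t$, and $B_0$ the set on the input wires. Put
$$\Omega=\{(x,t):t\ge1,\ x\in B_t\},\qquad N=|F|+\#\text{wall gates}.$$
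A trajectory is an *envelope* of $\gamma$ if $F$ is the source set of $\gamma$ and $\Omega$ contains all its occupied locations. Three facts hold for every trajectory.

**(E1)** The spatial projection of $\Omega$ has at most $N$ qubits, since each addition or wall gate introduces at most one.

**(E2)** For $R\ge4D$, each boundary edge can be charged to an addition or wall gate within $O(1)$ layers, and each of these is charged $O(1)$ times. Indeed, a temporal boundary edge is a change of membership. For a spatial edge, within $2D$ layers either a membership changes or that edge carries a wall gate. The same argument applies to a forward process with deletions.

**(E3)** If $\Omega$ meets $d$ time slices, then $N\ge c\min(d,n)$. For bounded $d$ this is trivial. Otherwise, either some slice is full and (E1) applies, or every nonempty slice has a boundary edge.

**Lemma 4.** Let $\phi\ge0$ be a function on histories with source set $F$. Suppose that $\phi(\gamma)\le2^{(1-\varepsilon/2)|\Omega|/R}e^{\eta N}$ for every envelope of $\gamma$. Then
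$$\sum_\gamma w(\gamma)\phi(\gamma)\le5^{|F|}.$$

*Proof.* Run the Pauli chain, multiplying by a uniform element of $\{I,X,Y,Z\}$ at each location of $F$. Couple it to $B$ as follows. At a wall gate, keep both qubits if the incoming Pauli is not $I$, and keep them with probability $1/5$ otherwise.

By induction, given the trajectory of $B$ so far, the current Pauli is uniform on $B$ and is $I$ elsewhere. At a wall gate, both qubits are kept with probability $\frac34+\frac1{20}=\frac45$, and each of the 16 outgoing pairs then has conditional probability $\frac1{16}$. The other steps are immediate.

Thus $B$ follows the biased rule. Given its trajectory, the input condition in $w$ holds with probability $2^{-|B_0|}$. The sum is therefore at most
$$(4e^\eta)^{|F|}\;\mathbb E\big[2^{-|B_0|}\,2^{(1-\varepsilon/2)|\Omega|/R}\,e^{\eta\,\#\text{wall gates}}\big].$$
Let $g_t=1-(1-\varepsilon/2)t/R\in[\varepsilon/2,1]$. By (3) and induction on $t$, the factors belonging to times at most $t$ have conditional expectation at most $2^{-g_t|B_t|}$. Additions only decrease this bound. The expectation is thus at most $1$. ∎

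## C Proof of Theorem 1

The left side of (2) cannot increase when later layers are removed, because this takes a partial trace of the environment. So assume $R=\lfloor(1-\varepsilon)R_*\rfloor$.

Fix $u,P,P'$. Let $\alpha_{E,E'}(\gamma)$ be the amplitude of $\gamma$ in $\langle\psi_{E',u,P'}|\psi_{E,u,P}\rangle$. For a set $\mathcal H$ of histories, define
$$X(\mathcal H)=\sum_{E,E'}\sqrt{\pi(E)\pi(E')}\sum_{\gamma\in\mathcal H}\alpha_{E,E'}(\gamma)\,|E\rangle\langle E'| .$$
Taking all histories gives $X_{P,P'}:=\mathrm{Tr}_{\rm sys}|\Psi_{u,P}\rangle\langle\Psi_{u,P'}|$.

Forcing $I$ on a wire is the same as inserting a completely depolarizing channel there. If $\mathcal H$ is defined only by such conditions, dilating these channels writes $X(\mathcal H)$ as a partial trace of $|\Phi\rangle\langle\Phi'|$ for unit vectors $\Phi,\Phi'$. In that case
$$\|X(\mathcal H)\|_1\le1. \tag{4}$$
This will let us discard distant faults at no cost.

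### C.1 Cutting around the insertion

Call $E$ *admissible* if it has at most $(1+\eta)p|q|$ faults in every tile and none within distance $5m$ of $u$. Let $\Pi$ project onto admissible patterns. By Chernoff's bound, the other patterns have total probability at most $Cpm^{D+1}+e^{-ch}\le p^{0.9}$. Therefore
$$\|X_{P,P'}-\Pi X_{P,P'}\Pi\|_1\le2p^{0.45}.$$

Let $Q$ be the set of gates with an output within distance $2m$ of $u$. List as $e_1,e_2,\dots$ the half-wires of these gates that lead to a gate outside $Q$. Let $\mathcal H_0$ consist of the histories with $I$ on all $e_j$. Let $\mathcal H_j$ consist of those whose first non-identity is on $e_j$.

On $\mathcal H_0$ the amplitudes factor, and the part inside $Q$ contains no faults. Hence $\Pi X(\mathcal H_0)\Pi=z_{P,P'}\,\omega$ for scalars $z_{P,P'}$ with $z_{I,I}=1$, where $\omega$ does not depend on $P,P'$. We will show that
$$\mathbb E\,\|\Pi X(\mathcal H_j)\Pi\|_1\le e^{-ch}\qquad(j\ge1). \tag{5}$$

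Given (5), Markov's inequality and a union bound give $\|X_{P,P'}-z_{P,P'}\omega\|_1=O(p^{0.45})$ for all $u,P,P'$, with probability $1-o(1)$. Taking $P=P'=I$ identifies $\omega$, and taking traces identifies $z_{P,P'}$, both up to $O(p^{0.45})$. This proves (2).

### C.2 Localizing to a cluster

Put $\Theta=4e(2D)^4$. Partition the torus into a grid of *blocks* with sides in $[L,2L]$, where $L$ is a constant chosen below. A history *links* two adjacent blocks if an active gate straddles them at some time. Let $\lambda(\gamma)$ be the number of linked pairs.

A connected set of $s$ qubits meets $O_D(1+s/L)$ blocks. A history with source set $F$ has at most $|F|$ components. By (E1), we can therefore fix $L$ so large that every envelope satisfies
$$\Theta^{\lambda(\gamma)}\le C^{|F|}e^{\eta N/4}. \tag{6}$$

Split $\mathcal H_j$ according to the linked cluster $\mathcal K$ of the block containing $e_j$. All gates leaving $\mathcal K$ are inactive, so the corresponding operator factors as $X_{\rm in}\otimes X_{\rm out}$. By (4), $\|X_{\rm out}\|_1\le1$.

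The restriction of an admissible pattern is admissible. It thus suffices to bound $Y=\Pi_{\rm in}X_{\rm in}\Pi_{\rm in}$, where $\Pi_{\rm in}$ imposes admissibility on patterns over $\mathcal K$. Regard $\pi$ on this region as a diagonal density matrix. Hölder's inequality gives
$$\|Y\|_1\le\|\pi^{-1/4}Y\pi^{-1/4}\|_2 .$$

At one location, the sum of $\sqrt{\pi(E)\pi(E')}$ is $1$ over equal Paulis. It is at most $2\sqrt p$ over pairs with a given non-identity product. Orthogonality of histories now gives
$$\mathbb E\|Y\|_1^2\le\Theta^{1-|\mathcal K|}\sum_\gamma w(\gamma)\,(2\sqrt p)^{|F^\circ|}\,\Theta^{\lambda(\gamma)}, \tag{7}$$
where $F^\circ$ is the source set without $u$. We also used $\lambda(\gamma)\ge|\mathcal K|-1$.

The histories in (7) lie over $\mathcal K$. Their set $F^\circ$ has at most $2(1+\eta)p|q|$ points in each tile and none within $5m$ of $u$.

Call a component *large* if it has at least $m$ locations. The component of $e_j$ is large, because every source is at distance at least $m$ from $e_j$. Since $\lambda$ is subadditive, the sum in (7) is at most the product of a sum over families of small components and a sum over nonempty families of large ones.

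### C.3 Small components

Apply Lemma 4 with (6), (E1) and (E3). The small components with source set $F$ and diameter at least $d$ satisfy
$$\sum w(\gamma)\Theta^{\lambda(\gamma)}\le C^{|F|}e^{-cd}.$$

A small component with source $u$ has no other source, and contributes a factor $O(1)$. Consider the remaining small components.

A component with a single source must reach the input. These components have total weight $O(\sqrt p)$ per qubit. Those with a given source and at least one more have total weight at most
$$\sum_{d\le m}e^{-cd}\sum_{i\ge2}(C\sqrt p)^i(2d+1)^{(D+1)(i-1)}=O(p).$$
The total per qubit is $O(\sqrt p+pR)=o(1)$, since $pR\le1/\log(1/p)$. The sum over families is at most the exponential of the sum over single components. It is therefore at most $Ce^{o(|\mathcal K|)}$.

### C.4 Large components

Take an envelope of a nonempty family of large components. If a tile $q$ contains a source, then $q^+$ contains at least $m$ points of $\Omega$. By Lemma 3, either $|q\setminus\Omega|<m$ or $q^+$ has at least $h^2$ boundary edges.

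By (E2), at most $CN/h^2$ tiles are of the second kind. Each contains at most $Ch$ sources. Hence
$$|F^\circ|\le2(1+3\eta)\,p|\Omega|+CN/h .$$
This is where the threshold enters. We have $Rp\log(1/p)\le1-\varepsilon$ and $\log(1/p)=o(h)$. So, for any constant $C'$ and large $n$,
$$(C'/p)^{|F^\circ|/2}\le2^{(1-\varepsilon/2)|\Omega|/R}\,e^{\eta N/4}.$$

Also $|\Omega|\ge m$, so (E1) and (E3) give $N\ge c\sqrt m\ge h$. Combining these bounds with (6),
$$(2\sqrt p)^{|F^\circ|}\Theta^{\lambda(\gamma)}\le C\,(p/5)^{|F^\circ|}e^{-\eta h/2}\cdot2^{(1-\varepsilon/2)|\Omega|/R}e^{\eta N}.$$
By Lemma 4, the sum over large families is at most
$$Ce^{-\eta h/2}\sum_{F^\circ}p^{|F^\circ|}\le Ce^{-\eta h/2}\exp\big(pR(2L)^D|\mathcal K|\big)=Ce^{-\eta h/2}e^{o(|\mathcal K|)}.$$

Thus $\mathbb E\|Y\|_1^2\le Ce^{-\eta h/2}(e/\Theta)^{|\mathcal K|}$. At most $(2D)^{2i}$ connected sets of $i$ blocks contain a given block. Taking square roots and summing over $\mathcal K$ proves (5). ∎

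## D Proof of the separation lemmas

### D.1 Proof of Lemma 1

**An observable for each direction.** Let $U$ be protected. For $P\ne I$, put
$$\Phi_{u,P}=-i\big(\Psi_{u,P}-\langle\Psi|\Psi_{u,P}\rangle\Psi\big).$$
The inner product here is real. We claim that some Hermitian operator $H_{u,P}$ on the system satisfies
$$\|H_{u,P}\|\le2,\qquad\|H_{u,P}\Psi-\Phi_{u,P}\|\le Cp^{1/12}. \tag{8}$$

If $\|\Phi_{u,P}\|\le p^{1/12}$, take zero. Otherwise let $\hat\Phi$ be the normalized vector. By (2), the environment marginals of $\hat\Phi$ and $\Psi$ differ by $O(p^{1/6})$, and $\|\mathrm{Tr}_{\rm sys}|\hat\Phi\rangle\langle\Psi|\|_1=O(p^{1/6})$.

Uhlmann's theorem gives a system unitary $V$ with $\|V\Psi-\hat\Phi\|=O(p^{1/12})$. It also shows that the two system marginals have root fidelity $O(p^{1/6})$. Their Helstrom projector $T$ then satisfies $\|T\Psi\|+\|(I-T)\hat\Phi\|=O(p^{1/12})$. The operator $\|\Phi_{u,P}\|(TV+V^\dagger T)$ satisfies (8).

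**The derivative has large rank.** For $b\in\mathbb R^{3|S|}$, insert $\exp(-i\sum_Pb_{u,P}P)$ at every $u\in S$. Extend $\Phi$ and $H$ linearly in $b$. The derivative of the noisy state at zero is
$$\partial_b\rho=\mathrm{Tr}_{\rm env}\big(|\Phi_b\rangle\langle\Psi|+|\Psi\rangle\langle\Phi_b|\big).$$
It follows that
$$\mathrm{Tr}(H_b\,\partial_b\rho)\ge2\|\Phi_b\|\big(\|\Phi_b\|-\|H_b\Psi-\Phi_b\|\big).$$

Applying the projector $\sum_E(I-|\psi_E\rangle\langle\psi_E|)\otimes|E\rangle\langle E|$ shows that $\|\Phi_b\|^2\ge b^{\mathsf T}\Gamma_Sb$. By (8), the quadratic form $\|H_b\Psi-\Phi_b\|^2$ has trace $O(|S|p^{1/6})$. By the choice of $C_0$, fewer than $\theta|S|/2$ of its eigenvalues exceed $\frac14(\log n)^{-50D-1}$.

Also $\|H_b\|\le2\sqrt{3|S|}\,|b|$. If $S$ is $\theta$-nondegenerate, there is therefore a subspace $W$ of dimension at least $\theta|S|/2$ on which
$$\|\partial_b\rho\|_1\ge n^{-C}|b|. \tag{9}$$

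**Volume.** Multiplying each gate output in $S$ by an independent Haar element of $\mathrm{SU}(2)$ preserves the distribution. Condition on the original gates and work on $\mathrm{SU}(2)^S$.

Cover this group by $n^{O(|S|)}$ sets of sufficiently small inverse-polynomial diameter. Consider a set containing a point where the circuit is protected and $S$ is nondegenerate, and use exponential coordinates centered there.

Second derivatives of $\rho$ have trace norm at most $\mathrm{poly}(n)$. By (9), two points of this set that differ by $b\in W$ therefore give states at distance at least $\frac12n^{-C}|b|$. On each affine slice parallel to $W$, the preimage of the $\delta$-ball around $\sigma$ has diameter at most $4n^C\delta$.

The Haar density in these coordinates is at most $C^{|S|}$. Fubini's theorem and a sum over the cover prove the lemma. ∎

### D.2 Proof of Lemma 2

**Lemma 5.** For any unit vector $\varphi$ and any $s$ of its qubits, let $G$ be the real Gram matrix of the $3s$ vectors $(P_i-\langle P_i\rangle)\varphi$. Then $G$ has at least $s/8$ eigenvalues of size at least $x=(2s)^{-50}$.

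*Proof.* Apply Gaussian elimination to $G+xI$ twice. First order the qubits increasingly, with $X$ first on each qubit. Then order them decreasingly, with $Y$ first. All pivots are at least $x$.

Suppose that the pivot of $X_i$ in the first order and that of $Y_i$ in the second are both at most $y=\frac1{16}\sqrt{x/s}$. By the variational formula for Schur complements, there are Hermitian operators $H$ on the qubits before $i$ and $H'$ on those after $i$ with
$$\|(X_i-H)\varphi\|,\ \|(Y_i-H')\varphi\|\le\sqrt y,\qquad\|H\|,\ \|H'\|\le1+2\sqrt{3sy/x}.$$
Compare $X_iY_i\varphi$ with $H'H\varphi$, and $Y_iX_i\varphi$ with $HH'\varphi$. Since $H$ and $H'$ commute,
$$2=\|[X_i,Y_i]\varphi\|\le4\sqrt y+4y\sqrt{3s/x}<2,$$
a contradiction.

Hence $\det(I+G/x)^2\ge(16\sqrt{xs})^{-s}$. If $r$ eigenvalues are at least $x$, then $\det(I+G/x)\le2^{3s}(4s/x)^r$. Taking logarithms gives $r\ge s/8$. ∎

**Decay of the Gram matrix.** For fixed $E$, the faults can be absorbed into the Haar gates. We claim that an entry of $\Gamma^E$ between locations $u,v$ at distance $d\ge1$ satisfies
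$$\mathbb E\,|\Gamma^E_{uP,vP'}|^2\le Ce^{-c\min(d,n)}. \tag{10}$$

If both times are less than $d/2$, the backward light cones are disjoint and the entry vanishes. Otherwise, say that $u$ has time at least $d/2$. In a history with sources $\{u\}$ or $\{u,v\}$, the component of $u$ reaches either $v$ or the input. Every envelope then has $N\ge c\min(d,n)$. Lemma 4 bounds the mean squares of $\langle\psi_E|\psi_{E,u,P}\rangle$ and $\langle\psi_{E,v,P'}|\psi_{E,u,P}\rangle$, which gives (10).

**Part (a).** Take $K=\lceil C\log n\rceil$ with $C$ large. By (10) and Markov's inequality, the following holds with probability $1-o(1)$ over $U$. For patterns $E$ of total probability at least $1/2$, all entries of $\Gamma^E$ at distance at least $K$ have modulus at most $(nR_*)^{-3}$.

Let $S$ be spread. Its locations in one cell are distinct qubits on a common cut of the circuit, obtained by first performing all gates in their pasts. So Lemma 5 applies to that diagonal block, with $s\le(2K)^D$.

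For the patterns above, the entries between blocks are negligible. Thus $\Gamma^E_S\succeq c(\log n)^{-50D}T_E$ for a projector $T_E$ of rank at least $|S|/8$. An average of such projectors in dimension $3|S|$ has norm at most $1$ and trace at least $|S|/8$. It therefore has at least $|S|/16$ eigenvalues of size at least $1/48$. This proves (a).

**Part (b).** The three Pauli variances of a qubit sum to at least $2$, so $\mathrm{Tr}\,\Gamma\ge2nR$. By (10) and convexity, $\mathbb E\|\Gamma\|_2^2=O(nR)$. Hence $\|\Gamma\|_2^2\le CnR$ with probability at least $0.999$.

The eigenvalues that are at least $1/3$ sum to at least $nR$. By Cauchy–Schwarz, there are at least $nR/C$ of them. ∎

## E Proofs of Theorems 2 and 4

### E.1 Proof of Theorem 2

The true key $k$ is good with probability $1-o(1)$. It suffices to show that, with probability $1-o(1)$, no other good key $k'$ satisfies $\|\rho_k-\rho_{k'}\|_1\le\delta$.

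Fix $k'\ne k$, and consider the deeper of the two circuits, breaking ties arbitrarily. Mark each of its gates at which the other key makes a different choice or has no gate. The marked gates are independent of the other circuit. Represent each gate by a fixed one of its two output locations.

Order locations by the existence of a forward path. In each cell, take a largest antichain of marked locations, and let $s\ge1$ be the sum of their sizes. One color supplies a spread set $S$ with $s/3^{D+1}\le|S|\le s$. By Lemma 1,
$$\Pr\big[k,k'\text{ are good and }\|\rho_k-\rho_{k'}\|_1\le\delta\big]\le n^{Cs}\delta^{cs}.$$

We now count the keys $k'$ with a given $s$. By Dilworth's theorem, the marked locations are covered by $s$ forward paths, each with at most $2K$ locations. Given $k$, the key $k'$ is determined by its depth, these paths, and its choices along them. The number of such keys is at most
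$$R_*\big(nR_*(2M)^{2K}\big)^s\le M^{Cs\log n}.$$

For $\delta=M^{-C'\log n}$ with $C'$ large, the union bound is at most $\sum_{s\ge1}n^{-s}=o(1)$. Finally, $\log J=O(nR_*\log M)$, so hypothesis selection uses $n^{O(\log M)}$ copies. ∎

### E.2 Proof of Theorem 4

Each depolarizing channel can be implemented with $O(1)$ gates and ancillas. This gives the upper bound in (a).

A circuit with $g\le nR$ gates touches at most $2g$ ancillas. Discretizing its gates gives a $\delta$-net of output states of size at most $(n^C/\delta)^{16g}$. Apply Lemma 1 to each net point, with $S$ the set of all locations. Together with Theorem 1 and Lemma 2(b), this gives
$$\Pr[\mathcal C_\delta(\rho_U)\le g]\le0.001+o(1)+(n^C/\delta)^{16g}\,n^{CnR}(2\delta)^{\theta_0nR/2}.$$
Take $g=\lfloor\theta_0nR/64\rfloor$ and $\delta=n^{-C'}$ with $C'$ large. The last term then tends to zero.

Part (b) follows from Theorem 3 and Markov's inequality, since $n$ Bell pairs purify $I/2^n$. ∎

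## F Proof of Theorem 3

Later layers preserve $I/2^n$ and contract the trace norm, so take $R=\lceil(1+\varepsilon)R_*\rceil$. Put $t_0=\lfloor\eta R\rfloor$ and $t_1=t_0+m$.

By convexity, we may condition on the faults up to time $t_1$ and absorb them into the gates. Thus we assume that these layers are noiseless. Tile the remaining layers.

The *interior* of a tile consists of the points whose radius-$m$ ball lies inside it. Call $E$ *typical* if every tile has at most $(1+\eta)p|q|$ faults, with at least $(1-\eta)p|q|$ in its interior.

Let $\tilde\rho$ be the sum in Definition 1 restricted to typical patterns. Then $\mathrm{Tr}\tilde\rho\ge1-e^{-ch}$ and
$$\big\|\tilde\rho-(\mathrm{Tr}\tilde\rho)I/2^n\big\|_1^2\le2^n\mathrm{Tr}\tilde\rho^2-(\mathrm{Tr}\tilde\rho)^2 .$$
It suffices to prove
$$2^n\,\mathbb E\,\mathrm{Tr}\tilde\rho^2\le1+e^{-ch}. \tag{11}$$

### F.1 A forward process

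Draw $E,E'$ independently from $\pi$ and run their backward Pauli chain. Realize it by drawing, in advance, a uniform non-identity pair on the inputs of every gate. Let $\zeta$ denote the support of that pair. For $t\le t_1$, let $\xi_t$ be the support of the chain at time $t$.

Let $A_0$ contain each qubit independently with probability $2/3$. Given $\xi_0$, the input condition in $w$ has probability $3^{-|\xi_0|}$. This is also the probability that $\xi_0\cap A_0=\emptyset$.

Evolve $A$ forwards by including both outputs of a gate exactly when $\zeta$ meets $A$. This is the biased rule. In the noiseless layers, $\xi_0\cap A_0=\emptyset$ if and only if $\xi_t\cap A_t=\emptyset$, and $A_t$ is independent of $(E,E',\xi_t)$. Therefore
$$\mathbb E\,\mathrm{Tr}\tilde\rho^2=\mathbb E f(A_{t_0}),\qquad f(A):=\Pr[E,E'\text{ typical},\ \xi_{t_0}\cap A=\emptyset]. \tag{12}$$

We also need the bound
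$$\Pr[A_t=A]\le2^{|A|-n}\qquad(t\le t_0). \tag{13}$$
To prove it, let $P$ be a uniform Pauli on the complement $A^c$, and let $\psi$ be the ideal state at time $t$. The same duality gives
$$\Pr[A_t=A]\le\Pr[A_t\cap\mathrm{supp}\,P=\emptyset]=\mathbb E\langle\psi|P|\psi\rangle^2=2^{-|A^c|}\,\mathbb E\,\mathrm{Tr}\,\psi_{A^c}^2\le2^{-|A^c|}.$$

### F.2 The noisy layers

We show that
$$f(A)\le4\cdot2^{-(1+\eta)|A|}. \tag{14}$$

**Quiet tiles are rare.** Count the faults of $E$ and $E'$ together, with multiplicity. A fault is *isolated* if no other lies within distance $m$. A tile is *quiet* if its interior has at least $2(1-\eta)p|q|$ faults and none of them is isolated. These events are independent for different tiles.

Join possible faults at distance at most $m$. This graph has degree at most $\Delta=2(2m+1)^{D+1}$. Put $z=(4e\Delta p)^{-1/2}$. The sum of $(pz)^i$ over connected sets of size $i\ge2$ in $q$ is at most
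$$2|q|\sum_{i\ge2}(e\Delta)^{i-1}(pz)^i\le p|q|.$$
A quiet tile contains disjoint sets of faults of this kind with total size at least $2(1-\eta)p|q|$. Since $4e\Delta p\le p^{1-\eta}$, a union bound gives
$$\Pr[q\text{ is quiet}]\le z^{-2(1-\eta)p|q|}e^{p|q|}\le2^{-(1-3\eta)|q|/R_*}. \tag{15}$$

**Other tiles force boundary.** Fix typical $E,E'$ and start from $A_{t_0}=A$. Continue the forward process, deleting $x$ from the set after layer $t$ if it is present and $E,E'$ differ at $(x,t)$. Let $A_t$ be the resulting set and $\Omega=\{(x,t):t>t_0,\ x\in A_t\}$. Let $d_t$ count the deletions at time $t$, and let $N_t$ count the deletions and wall gates.

Suppose $\xi_{t_0}\cap A=\emptyset$. By induction forwards in time, no location of $\Omega$ is occupied.

Call a tile *touched* if it contains a point of $\Omega$ or a deletion. Tracing $A$ backwards from there gives $m$ points of $\Omega$ in $q^+$.

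If $q$ is not quiet, it has an isolated interior fault. This fault is a source, so a path of non-identity wires leaves it, forwards or backwards, for at least $m$ steps. That gives $m$ points of $q$ outside $\Omega$. By Lemma 3, every touched tile that is not quiet has at least $h^2$ boundary edges in $q^+$.

**A supermartingale.** Put $\beta=(1-4\eta)/R_*$ and $g_R=1/n$. Define $g_{t-1}=g_t+b_t$, where
$$b_t=\begin{cases}\beta\min(1,\sqrt h\,g_t)&t>t_1,\\0&t\le t_1.\end{cases}$$
Going backwards, $g$ reaches $h^{-1/2}$ within $O(R_*\log n/\sqrt h)=o(R_*)$ layers. Hence $1+\eta\le g_{t_0}\le3/2$. Since $\tau\le R_*/m$, the value of $g$ changes by at most a factor $2$ over any $5\tau$ layers.

Define
$$Z=2^{-g_R|A_R|}\prod_{t>t_0}2^{-b_t|A_t|}\exp\!\big(g_{t-1}(N_t/10-d_t)\big).$$
Use (3) at each wall gate and $2^ge^{g/10-g}\le1$ at each deletion. Conditioning layer by layer gives $\mathbb EZ\le2^{-g_{t_0}|A|}$.

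We now bound $Z$ from below on the event $\xi_{t_0}\cap A=\emptyset$. Consider a touched tile that is not quiet, and let $g$ be a value of $g_t$ on it. Its volume and deletions reduce $\ln Z$ by at most
$$Cg\big(\beta\sqrt h\,|q|+h\big)=O\big(gh^{3/2}\log(1/p)\big)=o(gh^2).$$
By (E2) and the bounded overlap of the sets $q^+$, its boundary edges contribute at least $cgh^2$ through the terms $N_t$. These tiles therefore pay for themselves, and
$$Z\ge\tfrac12\prod_{q\text{ quiet}}2^{-\beta|q|}e^{-5p|q|}.$$

Apply Markov's inequality, and then average over $E,E'$ using (15):
$$f(A)\le2\cdot2^{-(1+\eta)|A|}\prod_q\big(1+2^{-\eta|q|/R_*}e^{5p|q|}\big).$$
Each factor is at most $1+e^{-h}$, and there are polynomially many tiles. This proves (14).

### F.3 The noiseless layers

In (12), use $f(\emptyset)\le1$ for the empty set and (14) for all other sets. With (13), this gives
$$2^n\,\mathbb E\,\mathrm{Tr}\tilde\rho^2\le1+4\cdot2^{-\eta n}+4\cdot2^n\,\mathbb E\big[2^{-|A_{t_0}|};\ 0<|A_{t_0}|<n\big]. \tag{16}$$

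The first $t_0$ layers contain $J=\lfloor t_0/2D\rfloor$ periods of $2D$ layers. Let $k_i$ be the number of spatial boundary edges of $A$ at the start of period $i$, and put $K_i=\sum_{i'\ge i}k_{i'}$. As in (E2), period $i$ has at least $ck_i$ wall gates. On the event in (16), every $k_i$ is positive, because the empty and full sets are absorbing.

Some $i\le J/2$ satisfies $K_i\ge k_i\log^2n$. Otherwise $K_{i+1}\le(1-\log^{-2}n)K_i$ throughout the first half. That is impossible, because $1\le K_i\le DnJ$ and $J\ge h^2$.

From the start of this period onwards, there are thus at least $c(k_i\log^2n+J)$ wall gates. The process $2^{-|A_t|}(5/4)^{\#\text{wall gates}}$ is a martingale. Using (13), each possible set with $k$ boundary edges at the start of period $i$ contributes at most $4e^{-c(k\log^2n+J)}$ to the last term of (16).

There are at most $2(Dn)^k$ such sets. The last term is therefore at most
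$$8J\sum_{k\ge1}(Dn)^ke^{-c(k\log^2n+J)}\le e^{-c'h}.$$
This proves (11), and hence the bound on the trace norm.

Finally, replacing $\nu$ copies by maximally mixed states changes a learner's average success probability by at most $\nu e^{-ch}$. After this replacement, its output is independent of the key. ∎
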